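# Frailty Collapse: The worst-case rate of maximum likelihood in neural frailty machines when $d>2\beta$

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2023) fit a proportional frailty model by maximizing the likelihood over a frailty parameter and two Hölder-constrained networks. With $d$ covariates and integer smoothness $\beta$, they prove the Hellinger rate $n^{-\beta/(2\beta+2d)}$ up to logarithms. We determine how far this guarantee can be improved when $d>2\beta$. We work with standard frailty families, a covariate density bounded above and below, and independent censoring with a positive chance of complete follow-up.

The worst-case rate of their estimator is $n^{-3\beta/(4\beta+4d)}$ up to logarithms. The lower bound holds for *every* network class with their size and approximation properties and a free output bias. The scalar frailty parameter alone can cause this loss: on a suitable enlargement of any such class, fixing it at the truth, or selecting it on held-out data, gives the faster rate $n^{-\beta/(2\beta+d)}$. For weak covariate effects and almost all network sizes in the relevant range, the estimated gamma frailty variance tends to the smallest permitted value, even when the true variance is consistently estimable.

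## 1 Introduction

Frailty models extend Cox regression by multiplying the hazard by an unobserved random factor. The neural frailty machine (NFM) of Wu et al. [1] models the remaining factor with neural networks, in either a proportional frailty (PF) scheme or a fully neural (FN) scheme. The networks are fitted jointly with the parameter $\theta$ of the frailty distribution.

The rates proved in [1] are slower than the usual nonparametric rates [2], and a smaller network is the standard remedy. However, the networks of [1] are also confined to a Hölder ball, which regularizes them. It is therefore unclear whether the slow rates belong to the estimator or only to its analysis.

We show that both contribute. Frailty attenuates the effect of covariates on the observed hazard, and so it also attenuates a constrained network's ability to fit noise. The likelihood thus rewards *less* frailty. This reward can outweigh statistically decisive evidence for the true value.

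Our contributions, for $d>2\beta$ and under the conditions of Section 4, are as follows.

- **The limit of improvement.** Both exponents in [1] can be multiplied by $3/2$. Under the sieve properties used there, neither can be raised further, even at a fixed true parameter (Theorem 1).
- **A lower bound for every sieve.** In the PF scheme, the improved exponent is the exact worst-case exponent of every admissible sieve with a free output bias. The hard instance is a linear covariate effect that shrinks with $n$ (Theorem 2).
- **Frailty collapse.** For polynomially weaker effects, the estimate of $\theta$ tends to the endpoint with the least frailty. This holds for convex sieves, and for fully trained networks at almost all sizes (Theorem 3).
- **The cost of one parameter.** On an enlarged sieve, the PF estimator attains the usual rate if $\theta$ is known or validated, but not if it is fitted jointly. If $d>2\beta+3$, an FN estimator has a polynomially better worst-case rate *on PF data* than every PF estimator covered by Theorem 2, at the sizes of [1] (Theorem 4).

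Theorem 1 uses classical arguments. Theorems 2–4 are the main results.

## 2 Related works

### 2.1 Theory of neural survival models

Networks of suitably chosen size attain nearly optimal rates in regression [3] and in partially linear Cox models [4]. Recent work treats current-status data [5] and covariate-driven Poisson processes [6]. Upper bounds and minimax lower bounds of this kind do not determine the error of the larger, constrained estimator in [1]. We know of no earlier lower bound specific to that estimator.

### 2.2 Suboptimality of empirical risk minimization

Birgé and Massart [7] constructed large classes on which minimum contrast estimators are suboptimal. Kur et al. [8] proved suboptimality for multivariate convex regression. For convex classes, and under further conditions, such failures come from bias [9].

The closest earlier work is that of Kur and Rakhlin [10], which builds on Chatterjee [11]. It shows that least squares is drawn towards regions where the class is locally richer. Theorem 1(ii) adapts the idea of [7], and the sieve in Theorem 4 is motivated by [10]. Theorem 2 needs neither convexity nor uneven richness. It compares the *same* set of networks at two values of $\theta$, and it applies even to sieves that attain the usual rate when $\theta$ is known.

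### 2.3 Estimation of the frailty parameter

Identification of univariate frailty relies on covariate variation [12]. Likelihood theory for linear effects is developed in [13], and a general theory of weak identification in [14]. Bias caused by many nuisance parameters goes back to Neyman and Scott [15], and small-sample underestimation of the gamma frailty variance is reported in [16]. Theorem 3 gives convergence to the boundary with $o(n)$ network parameters and a consistently estimated data distribution.

## 3 Methodology

### 3.1 The model and the estimator

Given $Z\in[-1,1]^d$, the event time $\tilde T$ has cumulative hazard

$$\Lambda(t\mid Z)=G_\theta\Big(\int_0^te^{\nu(s,Z)}ds\Big),$$

where $G_\theta$ is the negative log-Laplace transform of the frailty. Put $g_\theta=G_\theta'$. The **PF scheme** takes $\nu(t,z)=h(t)+m(z)$. The **FN scheme** imposes no such structure. We write $\phi$ for $(h,m,\theta)$ or $(\nu,\theta)$, and $\phi_0$ for the truth.

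The censoring time $U\le\tau$ is independent of $\tilde T$ given $Z$. We observe $n$ independent copies of $(T,\delta,Z)$, with $T=\tilde T\wedge U$ and $\delta=I(\tilde T\le U)$. The log-likelihood of one observation is

$$\ell_{\nu,\theta}=\delta\,\nu(T,Z)+(\delta\log g_\theta-G_\theta)\Big(\int_0^Te^{\nu(s,Z)}ds\Big).\tag{1}$$

Let $P_n$ be the empirical measure. As in [1], $\widehat\phi_n$ is a measurable maximizer of $P_n\ell_\phi$ over a sieve and over $\theta\in\Theta$, and maximizers are assumed to exist. The loss $d_H$ is the Hellinger distance between laws of $(T,\delta,Z)$. It equals the metrics $d_{\sf PF}$ and $d_{\sf FN}$ of [1].

### 3.2 Attenuation of covariate effects

Define

$$a_\theta(y)=1+\frac{x\,g_\theta'(x)}{g_\theta(x)},\qquad x=G_\theta^{-1}(y).$$

This is the derivative of the observed log-hazard with respect to $m$, at cumulative hazard $y$. For gamma frailty, $a_\theta(y)=e^{-\theta y}$.

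Consider the model $\phi_\circ=(h_0,0,\theta_0)$ without covariate effect. Let $P_\circ$ be its law and $\Lambda_\circ$ its cumulative hazard. Every $\theta$ reproduces this law, through the baseline $h_\theta$ defined by $G_\theta(\int_0^te^{h_\theta})=\Lambda_\circ(t)$. The score for $m$ at $(h_\theta,0,\theta)$ is

$$\xi_\theta=\delta\,a_\theta(\Lambda_\circ(T))-B_\theta(T),\qquad B_\theta(t)=\int_0^{\Lambda_\circ(t)}a_\theta(y)\,dy.$$

It is an integral against the counting-process martingale. Under $P_\circ$ it therefore has mean zero and variance

$$\sigma^2(\theta)=P_\circ\big[\delta\,a_\theta(\Lambda_\circ(T))^2\big].\tag{2}$$

## 4 Statistical guarantees and their limits

**Proof strategy.** Near $\phi_\circ$, a set of networks with Gaussian width $w$ gains $\sigma(\theta)w$ in likelihood by fitting noise. We prove this with the exact leading constant. Two values of $\theta$ can then be compared without computing $w$, and approximation power alone bounds $w$ from below.

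Throughout, $\beta\ge1$ is an integer and $d>2\beta$. The ball $\mathcal W_M$ consists of the functions, on the relevant box, whose weak derivatives of orders $0,\dots,\beta$ are bounded by $M$. Put $p=d$ in the PF scheme and $p=d+1$ in the FN scheme.

**Condition 1 (True parameter and frailty family).** The true functions lie in $\mathcal W_M$, and $\theta_0$ lies in a compact nondegenerate interval $\Theta$. The map $(\theta,x)\mapsto G_\theta(x)$ is smooth on $\Theta\times[0,\infty)$, with $G_\theta(0)=0$, $g_\theta>0$ and $G_\theta(\infty)=\infty$. The function $a_\theta(y)$ is positive. It is either strictly decreasing in $\theta$ for all $y>0$ or strictly increasing for all $y>0$.

Appendix A verifies this for the three families of [1]. By (2), $\sigma$ is positive and continuous, and is uniquely maximized at an endpoint $\theta_\star$ of $\Theta$. Write $\sigma_\star=\sigma(\theta_\star)$. For gamma frailty with $\Theta=[0,\bar\theta]$ we have $\theta_\star=0$, the Cox model.

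**Condition 2 (Design and censoring).** The laws of $Z$ and $U$ are fixed. The density of $Z$ is bounded above and away from zero. The time $U$ is independent of $(\tilde T,Z)$, and $\mathbb P(U=\tau)>0$.

**Condition 3 (Sieve space).** Let $N=\lceil n^\gamma\rceil$ with $p/(2\beta+p)<\gamma<1$. The sieve is $\mathcal H_n\times\mathcal M_n$ (PF) or $\mathcal V_n$ (FN). It is *admissible* if, for some constant $K\ge\max(M,1)$:

- (a) each class is contained in $\mathcal W_K$;
- (b) each class approximates every member of $\mathcal W_M$ uniformly within $KN^{-\beta/p}$;
- (c) $\mathcal M_n$, respectively $\mathcal V_n$, has a sup-norm $1/n$-net of log-cardinality at most $N\log^Kn$.

The class $\mathcal M_n$ has a *free output bias* if it contains every constant shift of its members that stays in $\mathcal W_K$.

The sieves of [1] have $\gamma=p/(\beta+p)$. Property (a) is part of their Conditions 4.3–4.4, (b) is used in their Lemmas B.5–B.6, and (c) is their entropy estimate. Define

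$$\Gamma_n=N^{1/2-\beta/p}\,n^{-1/2}.$$

At the sizes of [1], $\sqrt{\Gamma_n}\asymp n^{-3\beta/(4\beta+4p)}$.

**Condition 4 (Reference model).** The pair $(h_0,\theta_0)$ is fixed, $\theta_0\ne\theta_\star$, and $h_0,h_{\theta_\star}\in\mathcal W_M$.

Such pairs exist for every $M$: set $h_{\theta_\star}=0$ and take $\theta_0$ close to $\theta_\star$. For gamma frailty with $\theta_\star=0$, this gives $h_0(t)=\theta_0t$.

**Theorem 1 (Improved rates, both schemes).** *Assume Conditions 1 and 3.*

*(i) Uniformly over true parameters, $\mathbb E\,d_H^2(\widehat\phi_n,\phi_0)\lesssim\Gamma_n\log^{K/2}n$.*

*(ii) Assume also Condition 2, and fix $\nu_0=0$ and $\theta_0$. There is an admissible sieve, made of linear combinations of at most two members of the given one, for which $\mathbb P\{d_H(\widehat\phi_n,\phi_0)\ge c\sqrt{\Gamma_n}\}\to1$ for some $c>0$.*

**Theorem 2 (Lower bound for every sieve, PF scheme).** *Assume Conditions 1–4 and a free output bias. There are $\kappa,c>0$ such that, when $m_0(z)=\kappa\sqrt{\Gamma_n}\,z_1$,*

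$$\mathbb P\big\{d_H(\widehat\phi_n,\phi_0)\ge c\sqrt{\Gamma_n}\big\}\to1.$$

The worst-case exponent is therefore exactly $(1-\gamma)/4+\gamma\beta/(2d)$. At the size of [1] it equals $3\beta/(4\beta+4d)$.

An *architecture family* is an increasing sequence of classes $\mathcal M_n(W)$, indexed by the integers $\sqrt N\le W\le3N$, with two properties. First, each class has a free output bias and satisfies (a)–(c) with $W$ in place of $N$ and a common $K$. Second, networks can be run in parallel:

$$\mu\,\mathcal M_n(W)+(1-\mu)\,\mathcal M_n(V)\subset\mathcal M_n(W+V),\qquad 0\le\mu\le1,\quad W+V\le3N.\tag{3}$$

**Theorem 3 (Frailty collapse, PF scheme).** *Assume Conditions 1–4, and let $\|m_0\|_\infty\le n^{-\kappa}\sqrt{\Gamma_n}$ for some $\kappa>0$.*

*(i) Let $\widehat\theta_W$ be the estimate over $\mathcal H_n\times\mathcal M_n(W)$, for an architecture family. For every $\Delta>0$,*

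$$\frac1N\,\#\{N<W\le2N:\ |\widehat\theta_W-\theta_\star|>\Delta\}\to0\quad\text{in probability}.$$

*(ii) If $\mathcal M_n$ is convex and has a free output bias, then $\widehat\theta_n\to\theta_\star$ in probability.*

The *validated estimator* fits $(h,m)$ on half the sample for each $\theta$ in a grid of mesh $1/n$. It returns the fit with the largest likelihood on the other half.

**Theorem 4 (The cost of the frailty parameter).** *Assume Conditions 1–3. The sieve has an admissible enlargement, made of linear combinations of at most three of its members and a constant, on which the following hold uniformly over true parameters.*

*(i) In the PF scheme, the maximizer with $\theta$ fixed at $\theta_0$ and the validated estimator both have error $O_{\mathbb P}(n^{-\beta/(2\beta+d)})$. The enlargement has a free output bias, so Theorem 2 applies to its joint maximizer.*

*(ii) In the FN scheme, the joint maximizer has error $O_{\mathbb P}(n^{-\beta/(2\beta+d+1)})$.*

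**Remark 1 (Two consequences).** Under the assumptions of Theorem 3, take $m_0=\rho z_1$ with $n^{-\beta/(2\beta+d)}\ll\rho\le n^{-\kappa}\sqrt{\Gamma_n}$. This range is nonempty for small $\kappa$. The validated estimator is then consistent for $\theta_0$, by Theorem 4(i) and Lemma B.6. So collapse is not caused by a lack of information.

Next, PF truths are FN truths in $\mathcal W_{2M}$. The FN exponent $\beta/(2\beta+d+1)$ exceeds the PF exponent $3\beta/(4\beta+4d)$ exactly when $d>2\beta+3$.

**Remark 2 (Networks that qualify).** Take all networks in $\mathcal W_K$ with activation $x_+^\beta$, a common and sufficiently large depth $O(\log n)$, and at most $KW$ nonzero weights besides the output bias. For large $K$ they form an architecture family. They represent piecewise linear interpolants ($\beta=1$) or tensor spline quasi-interpolants ($\beta\ge2$) exactly, which gives (b). Property (c) follows from the pseudodimension bounds of [17], as in [1]. For $\beta\ge2$ an activation smoother than ReLU is necessary, since a ReLU network in $\mathcal W_K$ is then affine.

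## 5 Discussion and conclusion

For $d>2\beta$, and under our conditions, the exponents of [1] can be raised by one half and no more. In the PF scheme no choice of admissible architecture with a free output bias avoids the remaining loss, as long as $\theta$ is fitted on the training likelihood.

These results concern exact maximizers over Hölder-constrained sieves, which are the objects analyzed in [1]. They do not describe early-stopped gradient descent. Theorem 2 is a worst-case statement whose hard instance depends on $n$. Theorem 3(i) leaves open whether exceptional network sizes exist.

## A Examples of frailty specifications

Values at $\theta=0$ are understood as limits.

- **Gamma**, $\Theta\subset[0,\infty)$. Here $g_\theta(x)=(1+\theta x)^{-1}$ and $a_\theta(y)=e^{-\theta y}$, so $\theta_\star=\min\Theta$.
- **IGG($\alpha$)**, $0<\alpha<1$, $\Theta\subset[0,\infty)$. Here $g_\theta(x)=(1+\frac{\theta x}{1-\alpha})^{\alpha-1}$ and $a_\theta(y)=\alpha+(1-\alpha)(1+\frac{\alpha\theta y}{1-\alpha})^{-1/\alpha}$, so $\theta_\star=\min\Theta$.
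- **Box–Cox**, $\Theta\subset[0,1]$, the range in which it is a frailty transform. Here $g_\theta(x)=(1+x)^{\theta-1}$ and $a_\theta(y)=1-(1-\theta)\{1-(1+\theta y)^{-1/\theta}\}$. Both factors of the product decrease in $\theta$, so $\theta_\star=\max\Theta$.

Smoothness, positivity and $G_\theta(\infty)=\infty$ are immediate from these formulas.

## B Proofs of theorems

### B.1 Preliminary

Write $\Gamma=\Gamma_n$ and $\Gamma(W)=W^{1/2-\beta/p}n^{-1/2}$. Let $P_0$ be the true law, and let $\ell_0,\ell_\circ$ be the log-likelihoods of $\phi_0,\phi_\circ$. The norm $\|\cdot\|_2$ refers to the product of the uniform law on $[0,\tau]$ and the law of $Z$. A function $m$ is *centered* if $\mathbb Em(Z)=0$. Nets are taken in sup-norm. "W.h.p." means with probability tending to one.

A quantity is *negligible*, written $\mathsf o_n$, if it is $O(n^{-c}\Gamma)$ for some $c>0$. Since $p>2\beta$ and $\gamma>p/(2\beta+p)$, the quantities

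$$n^{-1/2},\qquad N^{-2\beta/p},\qquad N^{-\beta/p}\sqrt\Gamma$$

are negligible, also after multiplication by powers of $\log n$.

We use the standard fact that $\mathcal W_K$ in dimension $k$ has $u$-nets of log-cardinality $O(u^{-k/\beta})$ [18, Theorem 2.7.1].

Put $|u|_Z=\int_0^\tau|u(s,Z)|ds$. For uniformly bounded functions, $\ell$ is bounded. Differentiating (1) once and twice gives

$$|\ell_{\nu,\theta}-\ell_{\nu',\theta'}|\lesssim\delta|\nu-\nu'|(T,Z)+|\nu-\nu'|_Z+|\theta-\theta'|,\tag{4}$$

$$|\ell_{\nu+b,\theta}-\ell_{\nu'+b,\theta}-\ell_{\nu,\theta}+\ell_{\nu',\theta}|\lesssim\|b\|_\infty\,|\nu-\nu'|_Z.\tag{5}$$

With independent standard normal variables $\chi_i$, define

$$w(A)=\mathbb E\sup_{m\in A}\frac1n\sum_i\chi_im(Z_i),\qquad A(r)=\{m\in\mathcal M_n:\ m\text{ centered},\ \|m\|_2\le r\}.$$

### B.2 Technical lemmas

Conditions 1–3 are in force, except that Lemmas B.1(i) and B.2 do not use Condition 2.

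**Lemma B.1 (Distances).** *For uniformly bounded parameters:*

*(i) $\mathrm{KL}(\phi,\phi')\asymp P_\phi(\ell_\phi-\ell_{\phi'})^2\asymp d_H^2(\phi,\phi')$.*

*(ii) $\|\Lambda_\phi-\Lambda_{\phi'}\|_2\lesssim d_H(\phi,\phi')$. If $\theta=\theta'$, then $d_H(\phi,\phi')\asymp\|\nu-\nu'\|_2$.*

Since $\phi_\circ$ and $(h_\theta,0,\theta)$ have the same law, part (ii) gives, for centered $m$ and $h,m\in\mathcal W_{2K}$,

$$\|m\|_2^2+\|h-h_\theta\|_2^2\asymp d_H^2(\phi,\phi_\circ),\qquad \|m\|_\infty+\|h-h_\theta\|_\infty\lesssim d_H(\phi,\phi_\circ)^{2/(d+2)}.\tag{6}$$

The second bound holds because a bounded Lipschitz function $u$ on a box satisfies $|u|\ge\|u\|_\infty/2$ on a cube of side $c\|u\|_\infty$.

Let $\Phi_n$ be the set of $(h,m,\theta)$ with $h\in\mathcal W_{2K}$, $m\in\mathcal M_n$ centered, and $d_H(\phi,\phi_\circ)\le\sqrt\Gamma\log^Kn$. Suppose the output bias is free. By (6), any sieve element within this distance of $\phi_\circ$ belongs to $\Phi_n$ once $\mathbb Em(Z)$ is moved into $h$. We always center estimates in this way, which leaves their law unchanged.

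**Lemma B.2 (Model capacity).** *Let $f_\phi$ be uniformly bounded functions, indexed by a subset of $\mathcal W_{2K}\times\mathcal M\times\Theta$. Suppose $\mathcal M\subset\mathcal W_K$ has a $1/n$-net of log-cardinality at most $D$, and that for some $\eta\lesssim1$,*

$$\|f_\phi-f_{\phi'}\|_\infty\le\eta\|m-m'\|_\infty+C\|h-h'\|_\infty+C|\theta-\theta'|.$$

*Then $\mathbb E\sup|(P_n-P_0)f_\phi|\lesssim n^{-1/2}+\eta\,\Gamma(D)$. The same holds in the FN scheme, with $\nu$ in place of $m$ and without $h$.*

**Lemma B.3 (Likelihood expansion).** *Let $\|m_0\|_\infty\le\rho\le\sqrt\Gamma$. There are functions $\zeta_\theta$ of an observation, uniformly bounded and uniformly Lipschitz in $\theta$, with $\mathbb E[\zeta_\theta\mid Z]=0$ and $\mathbb E[\zeta_\theta^2\mid Z]=\sigma^2(\theta)$ under $P_0$, such that w.h.p., uniformly on $\Phi_n$,*

$$L_n(\phi):=P_n(\ell_\phi-\ell_\circ)=P_n[m\zeta_\theta]-\tfrac12\sigma^2(\theta)\|m\|_2^2-Q(h,\theta)+O\big(\rho\,d_H(\phi,\phi_\circ)\big)+\mathsf o_n.$$

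*Here $0\le Q(h,\theta)\lesssim\|h-h_\theta\|_2^2$.*

**Lemma B.4 (Gain from fitting noise).** *In the setting of Lemma B.3, take polynomially many nonempty deterministic sets $A\subset\mathcal M_n$. W.h.p., uniformly in $A$ and $\theta$,*

$$\sup_{m\in A}P_n[m\zeta_\theta]=\sigma(\theta)\,w(A)+\mathsf o_n.$$

**Lemma B.5 (Approximation forces overfitting).** *Let $\mathcal F$ approximate $\mathcal W_M$ in dimension $p$ within $KW^{-\beta/p}$, where $\sqrt N\le W\le3N$. Let $X(u)$ be either the score $\partial_s\ell_{\nu_0+su,\theta_0}|_{s=0}$ or, when $p=d$, the variable $\chi u(Z)$. There is a subset $\mathcal S\subset\mathcal F$ with*

$$\log|\mathcal S|\le W,\qquad \max_{u\in\mathcal S}\|u\|_\infty\lesssim W^{-\beta/p},\qquad \mathbb E\max_{u\in\mathcal S}P_nX(u)\gtrsim\Gamma(W).$$

*If $p=d$ and $\mathcal F\subset\mathcal W_K$ has a free output bias, then its centered members with $\|m\|_2\le CW^{-\beta/d}$ have width at least $c\,\Gamma(W)$.*

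**Lemma B.6 (Separation).** *Fix $(h_0,\theta_0)$ and let $m_0=\rho z_1$. For each $\Delta>0$ there is $c_\Delta\in(0,1]$ such that, for small $\rho>0$, every $\phi$ with $h,m\in\mathcal W_K$ and $|\theta-\theta_0|\ge\Delta$ satisfies $d_H(\phi,\phi_0)\ge c_\Delta\rho$.*

### B.3 Proofs of Theorems 1–4

**Proof of Theorem 1.** (i) Let $\pi\phi_0$ be a sieve approximation of $\phi_0$ with frailty parameter $\theta_0$. Maximality gives

$$\mathrm{KL}(\phi_0,\widehat\phi_n)\le\mathrm{KL}(\phi_0,\pi\phi_0)+2\sup_\phi|(P_n-P_0)\ell_\phi|.\tag{7}$$

The first term is $O(N^{-2\beta/p})$ by (4) and Lemma B.1(i). Lemma B.2, with $D=N\log^Kn$, bounds the expectation of the second by $C\Gamma\log^{K/2}n$.

(ii) Let $\mathcal F$ be $\mathcal M_n$ or $\mathcal V_n$. Choose an $N^{-\beta/p}$-net $\mathcal F'\subset\mathcal F$ with $\log|\mathcal F'|\lesssim N$. Let $u_1\in\mathcal F$ approximate $\sqrt\Gamma z_1$, and take $\mathcal S$ from Lemma B.5, for the score and $W=N$. Replace $\mathcal F$ by

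$$\mathcal F'\cup(u_1+R\mathcal S).$$

For each constant $R$ the new sieve is admissible, with a larger $K$.

By Lemma B.2 and McDiarmid's inequality, w.h.p. every parameter using $\mathcal F'$ has $P_n(\ell_\phi-\ell_0)\le C_1\Gamma$. Put $\nu_1=u_1$, adding in the PF scheme an approximation of $0$ from $\mathcal H_n$. Then $\|\nu_1\|_\infty\le2\sqrt\Gamma$. By (5) and Taylor's theorem, uniformly over $u\in\mathcal S$,

$$\ell_{\nu_1+Ru,\theta_0}-\ell_0=(\ell_{\nu_1,\theta_0}-\ell_0)+RX(u)+\mathsf o_n.$$

By Lemmas B.1 and B.5 and McDiarmid's inequality, the largest empirical mean of this expression is w.h.p. at least $(cR-C_2)\Gamma$. The constants $c,C_1,C_2$ do not depend on $R$. For large $R$, the maximizer therefore uses $u_1+R\mathcal S$.

Thus $\widehat\nu$ equals $\sqrt\Gamma z_1$ plus a function of $t$, up to $O(N^{-\beta/p})$. The truth has the same law as $(h_{\widehat\theta},0,\widehat\theta)$. Lemma B.1(ii) gives $d_H\gtrsim\|\widehat\nu-h_{\widehat\theta}\|_2\gtrsim\sqrt\Gamma$. ∎

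In the next two proofs, $h^\star\in\mathcal H_n$ approximates $h_{\theta_\star}$ within $KN^{-\beta/d}$. Hence $Q(h^\star,\theta_\star)=\mathsf o_n$.

**Proof of Theorem 2.** Put $\rho=\kappa\sqrt\Gamma$ with $\kappa\le1$. No constant below depends on $\kappa$.

*Step 1: an accurate estimate has a small gain.* Choose $\Delta,q>0$ such that $\sigma(\theta)\le\sigma_\star-q$ whenever $|\theta-\theta_0|<\Delta$. Suppose that $d_H(\widehat\phi_n,\phi_0)<c_\Delta\rho$. Lemma B.6 gives $\sigma(\widehat\theta_n)\le\sigma_\star-q$. Also $d_H(\widehat\phi_n,\phi_\circ)\lesssim\rho$, so (6) places $\widehat m$ in $A:=A(C_1\rho)$. On the events of Lemmas B.3 and B.4,

$$L_n(\widehat\phi_n)\le(\sigma_\star-q)\,w(A)+C\rho^2+\mathsf o_n.$$

*Step 2: the same networks gain more at $\theta_\star$.* The parameters $(h^\star,m,\theta_\star)$ with $m\in A$ belong to the sieve. They lie within $C\rho$ of $\phi_\circ$ for large $n$. On the same events,

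$$L_n(\widehat\phi_n)\ge\sup_{m\in A}L_n(h^\star,m,\theta_\star)\ge\sigma_\star w(A)-C\rho^2-\mathsf o_n.$$

*Step 3: comparison.* Since $N^{-\beta/d}=o(\rho)$, Lemma B.5 gives $w(A)\ge c\Gamma$. The two displays then imply $qc\,\Gamma\le2C\kappa^2\Gamma+\mathsf o_n$. This is false for small $\kappa$ and large $n$. Hence $d_H(\widehat\phi_n,\phi_0)\ge c_\Delta\kappa\sqrt\Gamma$ w.h.p. ∎

**Proof of Theorem 3.** (i) Apply the lemmas to the largest class $\mathcal M_n(3N)$. The extra factor $3$ in (c) affects only constants. Define $A_W(r)$ from $\mathcal M_n(W)$ as $A(r)$ was defined from $\mathcal M_n$. Let $\mathcal L_W$ be the maximum of $L_n$ at size $W$, which is nondecreasing in $W$. Put $V=\lceil N/\log^{4K}n\rceil$.

*Step 1: the total gain is bounded.* By Lemma B.2 and Markov's inequality, the supremum in (7) is w.h.p. at most $\Gamma\log^Kn$. On this event, all estimates with $N\le W\le3N$ satisfy $d_H^2(\widehat\phi_W,\phi_\circ)\lesssim\Gamma\log^Kn$, and so lie in $\Phi_n$. Moreover,

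$$\mathcal L_{3N}-\mathcal L_N\le\mathrm{KL}(\phi_0,\widehat\phi_N)+2\Gamma\log^Kn\lesssim\Gamma\log^Kn.\tag{8}$$

*Step 2: each exceptional size forces a large increment.* Let $r'=CV^{-\beta/d}$, so that $w(A_V(r'))\ge c\,\Gamma(V)$ by Lemma B.5. Apply Lemma B.4 to $A_V(r')$ and to all nonempty $A_W(j/n)$ with $0\le j\le n$. The term $\rho\,d_H$ in Lemma B.3 is now negligible.

Suppose $N<W\le2N$ and $|\widehat\theta_W-\theta_\star|>\Delta$. Then $\sigma:=\sigma(\widehat\theta_W)\le\sigma_\star-q$ for some $q=q(\Delta)>0$. Round $\|\widehat m_W\|_2$ up to a multiple $r$ of $1/n$. Lemmas B.3 and B.4 give

$$\mathcal L_W\le\sigma\,w(A_W(r))-\tfrac12\sigma^2r^2+\mathsf o_n.$$

Set $\mu=\sigma/\sigma_\star$ and consider the parameters

$$\big(h^\star,\ \mu m_1+(1-\mu)m_2,\ \theta_\star\big),\qquad m_1\in A_W(r),\quad m_2\in A_V(r').$$

By (3) they belong to the sieve of size $W+V$. They lie in $\Phi_n$, because $r\lesssim\sqrt\Gamma\log^{K/2}n$. Maximizing separately over $m_1$ and $m_2$ yields

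$$\mathcal L_{W+V}\ge\sigma\,w(A_W(r))+(\sigma_\star-\sigma)\,w(A_V(r'))-\tfrac12(\sigma r+\sigma_\star r')^2-\mathsf o_n.$$

Both $rr'$ and $r'^2$ are negligible. Therefore

$$\mathcal L_{W+V}-\mathcal L_W\ge qc\,\Gamma(V)-\mathsf o_n\gtrsim(V/N)^{1/2}\,\Gamma.\tag{9}$$

*Step 3: counting.* By monotonicity,

$$\sum_{N<W\le2N}(\mathcal L_{W+V}-\mathcal L_W)\le V(\mathcal L_{3N}-\mathcal L_N).$$

By (8) and (9), the fraction of exceptional sizes is w.h.p. at most $C(V/N)^{1/2}\log^Kn=O(\log^{-K}n)$.

(ii) As in Step 1, the estimate lies in $\Phi_n$ w.h.p. Run Step 2 with both classes equal to $\mathcal M_n$ and with $V=N$. By convexity, the competitors lie in the original sieve. If $|\widehat\theta_n-\theta_\star|>\Delta$, their supremum exceeds the maximum by $c\Gamma$, which is impossible. ∎

**Proof of Theorem 4.** Put $e_n=n^{-\beta/(2\beta+p)}$. Then $N^{-\beta/p}\le e_n$ and $ne_n^2\le N$.

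*Step 1: the enlargement.* Fix a large constant $R\ge K$. For each class $\mathcal F$ of the sieve, choose an $e_n$-net $\mathcal A$ of $(R/M)\mathcal F$, contained in that class, with $\log|\mathcal A|\lesssim ne_n^2$. It approximates $\mathcal W_R\supset\mathcal F$ within $C_0e_n$. Define

$$\mathcal B=\{f-u:\ f\in\mathcal F,\ u\in\mathcal A,\ \|f-u\|_\infty\le C_0e_n\},\qquad \mathcal F^+=\mathcal A+\mathcal B.$$

Then $\mathcal F^+$ contains $\mathcal F$ and is admissible with a larger constant $K^+$. In the PF scheme, add to $\mathcal M_n^+$ all constant shifts that stay in $\mathcal W_{K^+}$, and from now on let $\mathcal A$ denote the sum of the two nets.

Every $\nu$ in the new sieve has the form $u+b$, where $\|b\|_\infty\le2C_0e_n$ and $u$ is a member of $\mathcal A$ plus a bounded constant. Moreover, $u'+b$ is in the sieve for every $u'\in\mathcal A$.

*Step 2: matched values of $\theta$.* Call $\theta$ *matched* if some $u_\theta\in\mathcal A$ satisfies $d_H((u_\theta,\theta),\phi_0)\le Ce_n$. In the PF scheme, every $\theta$ within $e_n$ of $\theta_0$ is matched, by (4).

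In the FN scheme every $\theta$ is matched. Indeed, with $Y=\int_0^te^{\nu_0(s,z)}ds$, the function

$$\nu_\theta=\nu_0+\log g_{\theta_0}(Y)-\log g_\theta\big(G_\theta^{-1}(G_{\theta_0}(Y))\big)$$

reproduces the true law at $\theta$. By the chain rule it lies in $\mathcal W_R$ for large $R$, uniformly in $\theta$ and $\phi_0$.

*Step 3: the rate at a matched value.* Write $x=d_H((u,\theta),\phi_0)$. The pairs $(u,\theta)$ have a $1/n$-net of log-cardinality $O(ne_n^2)$. Bernstein's and Hoeffding's inequalities give w.h.p., simultaneously for all $u,u',\theta$,

$$|(P_n-P_0)(\ell_{u,\theta}-\ell_0)|\lesssim e_nx+e_n^2,\qquad P_n|u-u'|_Z\lesssim\|u-u'\|_2+e_n.\tag{10}$$

Let $u+b$ maximize the likelihood at a matched $\theta$. Lemma B.1(ii) gives $\|u-u_\theta\|_2\lesssim x+e_n$. Comparing with $u_\theta+b$ and using (5) and (10),

$$0\le P_n(\ell_{u,\theta}-\ell_{u_\theta,\theta})+Ce_n\,P_n|u-u_\theta|_Z\le-cx^2+Ce_nx+Ce_n^2.$$

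Hence $x\lesssim e_n$, and adding $b$ changes the distance by $O(e_n)$. This proves (ii) and the case of known $\theta$.

*Step 4: validation.* The grid contains a matched value. By Step 3 on the first half of the sample, one candidate has error $O(e_n)$ w.h.p. Conditionally on that half, the first bound in (10) holds on the second half for all $O(n)$ candidates. The error $x$ of the selected candidate then satisfies $cx^2\le Ce_nx+Ce_n^2$. ∎

### B.4 Proofs of technical lemmas

**Proof of Lemma B.1.** (i) The log-likelihood ratio $x=\ell_{\phi'}-\ell_\phi$ is bounded. The three quantities are the $P_\phi$-means of $e^x-1-x$, $x^2$ and $(e^{x/2}-1)^2$. These functions are comparable on bounded intervals.

(ii) The conditional density $f$ and survival function $S$ of $\tilde T$ are bounded above and away from zero on $[0,\tau]$. Uncensored observations have conditional density $f(t\mid z)\mathbb P(U\ge t)$, so $\|f-f'\|_2\lesssim d_H$. Integration in $t$ gives $\|S-S'\|_2\lesssim d_H$. Both $\Lambda=-\log S$ and

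$$\nu=\log(f/S)-\log g_\theta\big(G_\theta^{-1}(-\log S)\big)$$

are Lipschitz functions of $(f,S)$. The remaining bound $d_H\lesssim\|\nu-\nu'\|_2$ follows from (i) and (4). ∎

**Proof of Lemma B.2.** For $u\ge C/n$, the class has a $u$-net of log-cardinality at most a constant times $u^{-1/\beta}+\min\{(\eta/u)^{p/\beta},D\}$. Apply symmetrization and Dudley's entropy bound, truncated at $C/n$. The first term contributes $O(n^{-1/2})$. For the second, $p>2\beta$ gives

$$\int_0^\infty\min\{(\eta/u)^{p/(2\beta)},\sqrt D\}\,du\lesssim\eta D^{1/2-\beta/p}.\tag{11}$$

Multiplying by $n^{-1/2}$ finishes the proof. ∎

**Proof of Lemma B.3.** By (4), $dP_0/dP_\circ=1+O(\rho)$ uniformly. Under $P_\circ$, $Z$ is independent of $(T,\delta)$. So under $P_0$, given $Z$, the score $\xi_\theta$ has mean $O(\rho)$ and variance $\sigma^2(\theta)+O(\rho)$. Define

$$\zeta_\theta=\sigma(\theta)\,\frac{\xi_\theta-\mathbb E[\xi_\theta\mid Z]}{\mathrm{Var}(\xi_\theta\mid Z)^{1/2}}.$$

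It has the required moments, is bounded and Lipschitz in $\theta$, and equals $\xi_\theta+O(\rho)$.

Put $f_\phi=\ell_\phi-\ell_\circ-m\zeta_\theta$. For real $v$,

$$|\partial_v\ell_{h+v,\theta}-\zeta_\theta|\lesssim|v|+\|h-h_\theta\|_\infty+\rho.$$

Change $m$ first and then $(h,\theta)$. By (6), the hypothesis of Lemma B.2 holds on $\Phi_n$ with $\eta=O(n^{-c})$. By Markov's inequality, $\sup|(P_n-P_0)f_\phi|$ is negligible w.h.p.

It remains to compute $P_0f_\phi=P_0(\ell_\phi-\ell_\circ)$. By Lemma B.1(i), this equals $-\mathrm{KL}(\phi_\circ,\phi)+O(\rho\,d_H(\phi,\phi_\circ))$. Let $k(v)=P_\circ(\ell_\circ-\ell_{h+v,\theta})$. Independence gives $\mathrm{KL}(\phi_\circ,\phi)=\mathbb E\,k(m(Z))$. The information identity at $(h_\theta,0,\theta)$ gives

$$k''(v)=\sigma^2(\theta)+O(|v|+\|h-h_\theta\|_\infty).$$

Since $m$ is centered, the linear term of the Taylor expansion vanishes. By (6),

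$$\mathrm{KL}(\phi_\circ,\phi)=k(0)+\tfrac12\sigma^2(\theta)\|m\|_2^2+\mathsf o_n.$$

Take $Q(h,\theta)=k(0)=\mathrm{KL}(\phi_\circ,(h,0,\theta))$ and apply Lemma B.1. ∎

**Proof of Lemma B.4.** By McDiarmid's inequality and a union bound over the sets and a $1/n$-grid of $\Theta$, all suprema are w.h.p. within $n^{-1/2}\log n$ of their means. It suffices to compare means. At a cost $O(1/n)$, we may assume $\log|A|\le D:=N\log^Kn$.

Fix $0<\iota<\min\{(1-\gamma)/6,\gamma\beta/d\}$ and put $s=n^\iota N^{-\beta/d}$. Let $\pi m$ be a nearest point to $m$ in an $s$-net of $\mathcal W_K$, contained in that ball, of log-cardinality $O(s^{-d/\beta})$. Condition on the covariates. Both $\zeta_{\theta,i}$ and $\sigma(\theta)\chi_i$ are then independent, centered and sub-Gaussian, with equal variances. By Dudley's bound and (11), replacing $m$ by $m-\pi m$ changes either expected supremum by at most

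$$Cn^{-1/2}s^{1-d/(2\beta)}=Cn^{-\iota(d/(2\beta)-1)}\,\Gamma=\mathsf o_n.$$

For the vectors $v_m=((m-\pi m)(Z_i))_{i\le n}\in[-s,s]^n$ we use Lindeberg's method with a soft maximum, as in [19]. The function

$$F(x)=\lambda^{-1}\log\sum_{m\in A}e^{\lambda\langle x,v_m\rangle}$$

is within $D/\lambda$ of $\max_m\langle x,v_m\rangle$. Its derivative $\partial_i^3F$ is $\lambda^2$ times a third central moment of $v_{m,i}$, so $|\partial_i^3F|\le8\lambda^2s^3$. Replace the multipliers one at a time. The first two moments agree, so the expected maxima differ by $O(D/\lambda+n\lambda^2s^3)$. Choosing $\lambda=(D/n)^{1/3}/s$ and dividing by $n$ gives

$$Cs(D/n)^{2/3}=Cn^\iota(N/n)^{1/6}\,\Gamma\log^{2K/3}n=\mathsf o_n.\qquad∎$$

**Proof of Lemma B.5.** Divide the box into $J=k^p$ congruent cells, where $k=\lfloor c_0W^{1/p}\rfloor$ and $c_0$ is small. Place a rescaled smooth bump $\psi_j$ in each cell, so that

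$$\|\psi_j\|_\infty\asymp k^{-\beta},\qquad\|\psi_j\|_2^2\asymp k^{-2\beta}/J,\qquad f_s=\sum_js_j\psi_j\in\mathcal W_M\quad\text{for all }s\in\{\pm1\}^J.$$

Let $\mathcal S$ consist of approximations $u_s\in\mathcal F$ of the $f_s$. The first two claims follow.

In both cases $X$ is linear and centered, with sub-Gaussian norm $O(\|u\|_\infty)$. It also satisfies $\mathbb EX(u)^2\asymp\|u\|_2^2$ and $\mathbb EX(u)^4\lesssim\|u\|_\infty^2\|u\|_2^2$. For the score, the variance claim follows by differentiating in Lemma B.1.

Since $J\le n$, the mean $Y_j=P_nX(\psi_j)$ satisfies $\mathbb EY_j^4\lesssim(\mathbb EY_j^2)^2$. Hölder's inequality gives $\mathbb E|Y_j|\gtrsim k^{-\beta}(nJ)^{-1/2}$. Thus

$$\mathbb E\max_sP_nX(f_s)=\sum_j\mathbb E|Y_j|\gtrsim k^{-\beta}\sqrt{J/n}.$$

The sub-Gaussian maximal inequality gives

$$\mathbb E\max_s|P_nX(u_s-f_s)|\lesssim W^{-\beta/p}\sqrt{J/n}\le c_0^\beta k^{-\beta}\sqrt{J/n}.$$

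A small $c_0$ proves the third claim. With a free output bias, the centered $u_s$ remain in $\mathcal F$. Centering changes their width by $O(n^{-1/2})=o(\Gamma(W))$. ∎

**Proof of Lemma B.6.** We may assume $d_H(\phi,\phi_0)\le\rho$, and we center $m$. By (6), $\|m\|_2\lesssim\rho$ and $\|m\|_\infty+\|h-h_\theta\|_\infty=o(1)$ as $\rho\to0$. The mean value theorem gives, uniformly,

$$\Lambda_\phi=\Lambda_{(h,0,\theta)}+m\,(B_\theta+o(1)),\qquad\Lambda_{\phi_0}=\Lambda_\circ+\rho z_1\,(B_{\theta_0}+o(1)).$$

Subtracting the average over $Z$ is a contraction in $L_2$ and removes the first terms. By Lemma B.1(ii),

$$\|mB_\theta-\rho(z_1-\mathbb EZ_1)B_{\theta_0}\|_2\le C\,d_H(\phi,\phi_0)+o(\rho),$$

where $Z_1$ denotes the first coordinate of $Z$. Minimizing over $m(z)$ for each $z$ bounds the left side below by $\rho\,\mathrm{sd}(Z_1)\,\mathrm{dist}(B_{\theta_0},\mathbb RB_\theta)$.

If $B_{\theta_0}=\lambda B_\theta$, then $a_{\theta_0}=\lambda a_\theta$ on $[0,\Lambda_\circ(\tau)]$. Since $a_\theta(0)=1$, this forces $\lambda=1$, and then $\theta=\theta_0$ by Condition 1. The distance is therefore positive on the compact set $\{|\theta-\theta_0|\ge\Delta\}$. It is continuous there, and hence bounded away from zero. ∎
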